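\documentclass[11pt]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtcolorbox{graybox}{colback=gray!6,colframe=gray!30,boxrule=0.5pt,arc=1mm}
\tcolorboxenvironment{theorem}{colback=gray!5,colframe=gray!25,boxrule=0.5pt,arc=1mm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Sharp Bounds for Sorting from Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner tries to identify a hidden linear order on $n$ items by proposing
complete orders. Each rejected proposal is answered with a pair that is claimed
to be misordered, and up to $k$ of these claims may be false. For orders
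obtained by projecting $n$ known points of $\R^d$ onto a hidden direction,
Alon, Moran and Moran proved bounds of $O(d^2\log n+dk)$ and
$\Omega(d\log n+dk)$ on the number of queries, and asked whether the extra
factor of $d$ is necessary. We show that it is. For every fixed
$\varepsilon>0$ and all $n\ge d^{2+\varepsilon}$, the optimal query complexity
is
\[
    \Theta(d^2\log n+dk),
\]
even for randomized learners that may propose arbitrary linear orders. The
exponent $2$ in the condition on $n$ cannot be lowered. The proof places binary
searches on the edges of a Condorcet cycle, and reuses the same coordinates for
many such cycles. We also sharpen their bound of $\Theta(n\log n+nk)$ for
unrestricted orders: when $k/\log n\to\infty$, the deterministic query
complexity is $(1+o(1))nk$.
\end{abstract}

\section{Introduction}

Suppose that a website sorts apartments for a prospective tenant. It knows a
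few features of every apartment, such as rent, size and commuting time, but not
how much the tenant cares about each of them. The tenant looks at the list and
complains about two apartments that appear in the wrong order, and the site
tries again. How does the number of complaints grow with the number of
features? We study this question in the following model of Alon, Moran and
Moran~\cite{AMM}.

\begin{graybox}
\textbf{The model.}
A target order $\pi^\star$ on $n$ items is fixed in advance. In each round:
\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item The learner queries a linear order $\pi$.
\item The oracle accepts $\pi$, which it may do only if $\pi=\pi^\star$ and
which ends the interaction, or it returns a pair of items as a
\emph{counterexample}.
\end{enumerate}
A counterexample is \emph{truthful} if $\pi$ and $\pi^\star$ order it
differently, and is a \emph{lie} otherwise. The oracle may lie at most $k$
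times. The cost of a learner is its expected number of queries against the
worst target and oracle.
\end{graybox}

Vectors $v_1,\ldots,v_n\in\R^d$ and a direction $w\in\R^d$ \emph{induce} the
ranking that sorts the items by increasing $\langle v_i,w\rangle$, provided
these numbers are distinct. A class of rankings is \emph{$d$-dimensional
geometric} if all its members are induced by one common set of vectors. The
learner knows the class and is promised that it contains $\pi^\star$. Its
queries may lie outside the class.

The two theorems of~\cite{AMM} say that arbitrary rankings have query
complexity $\Theta(n\log n+nk)$, and that the hardest $d$-dimensional geometric
class has complexity between $\Omega(d\log n+dk)$ and $O(d^2\log n+dk)$. Both
upper bounds are attained by deterministic learners that do not know $k$.

The gap in the second theorem has a simple source. A geometric class has
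$n^{O(d)}$ members, so $O(d\log n)$ truthful counterexamples would suffice if
each eliminated a constant fraction of the candidates. Because majorities can
be cyclic, the learner of~\cite{AMM} guarantees only a fraction $1/(d+1)$. The
main question left open there is whether this loss can be avoided. Our main
result is that it cannot.

\subsection{Our Results}

Throughout, $\log$ is the base-two logarithm. We begin with arbitrary rankings,
for which~\cite{AMM} asks for the best constants in front of $n\log n$ and
$nk$. We determine the second constant for deterministic learners.

\begin{theorem}\label{thm:arbitrary}
Let $n\ge2$. There is a deterministic learner for arbitrary rankings that does
not know $k$ and makes at most
\[
    nk+O\Bigl(n\log n+n\sqrt{k\log(n+k)}\Bigr)
\]
queries. Every deterministic learner makes at least $n(k+1)$ queries in the
worst case. Hence the deterministic query complexity is $(1+o(1))nk$ whenever
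$k/\log n\to\infty$.
\end{theorem}

The upper bound is $O(n\log n+nk)$ for all $n$ and $k$, so it contains the one
in~\cite{AMM}. It is obtained by refining their log-concave weighted majority
algorithm. The lower bound is their cycle argument with an exact count.

\paragraph{Geometric rankings.}
The following is our main theorem.

\begin{theorem}\label{thm:geometric}
For all $d\ge2$ and $n\ge d^2\log d$ there is a $d$-dimensional geometric class
over $n$ items such that, for every $k\ge0$, every learner for this class has
cost
\[
    \Omega\Bigl(d^2\log\frac{n}{d^2}+dk\Bigr).
\]
The implied constant is universal. The learner may be randomized, may know $k$,
and may query arbitrary linear orders.
\end{theorem}

Let $Q(n,d,k)$ be the optimal cost for the hardest $d$-dimensional geometric
class over $n$ items. Together with the upper bounds of~\cite{AMM},
Theorem~\ref{thm:geometric} gives the following, for deterministic and
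randomized learners alike.

\begin{corollary}\label{cor:tight}
Let $2\le d\le n$.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=3pt]
\item If $n\ge d^{2+\varepsilon}$, then $Q(n,d,k)=\Theta(d^2\log n+dk)$ for all
$k$, with constants depending only on $\varepsilon>0$.
\item For all $n$ and $d$, the noiseless complexity $Q(n,d,0)$ is within a
factor $O(\log^2d)$ of $\min\{n,d^2\}\log n$.
\end{enumerate}
\end{corollary}

Some condition on $n$ is needed in (i). Since $Q(n,d,0)=O(n\log n)$, a lower
bound of order $d^2\log n$ is false when $n=o(d^2)$. Part (ii) shows that
dimension $\sqrt n$ is already as hard as unrestricted sorting, up to
logarithmic factors.

\paragraph{Computational aspects.}
Theorem~\ref{thm:geometric} places no limit on the learner's running time. The
learner of Theorem~\ref{thm:arbitrary} uses exact barycenters of log-concave
densities, and we analyze only its number of queries.

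\paragraph{Organization of the paper.}
Section~\ref{sec:overview} describes the ideas informally, and
Section~\ref{sec:related} reviews earlier work. Theorem~\ref{thm:arbitrary} is
proved in Section~\ref{sec:arbitrary}. Theorem~\ref{thm:geometric} and its
corollary are proved in Section~\ref{sec:geometric}, which can be read
independently. Section~\ref{sec:open} lists what remains open.

\section{Proof Overview}\label{sec:overview}

\subsection{The Upper Bound}

Represent the target by its vector of ranks $x$, and charge the claim ``$a$
precedes $b$'' the hinge loss $(1+x_a-x_b)_+$, where $u_+=\max\{u,0\}$. A true
claim costs the target nothing, and a lie costs it at most $n$. On the other
hand, if the query is obtained by sorting the coordinates of a point, then any
counterexample costs that point at least $1$. The number of rounds is thus at
most $nk$ plus a regret term.

Following~\cite{AMM}, we keep exponential weights on a cube and sort the
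coordinates of the barycenter. Applying Gr\"unbaum's inequality directly loses
a constant factor in each round. We avoid this by a dichotomy. If $x_a-x_b$ has
a substantial upper tail under the current weights, then much of the weight
suffers a large loss. Otherwise log-concavity bounds the second moment of the
loss, and a Taylor expansion is accurate. At learning rate $\eta$, both cases
give progress $1-O(\eta)$, and we let $\eta$ tend to zero.

\subsection{The Lower Bound}

\paragraph{Binary searches along a cycle.}
Every linear order reverses some edge of a directed cycle. In the lower bound
of~\cite{AMM} the target reverses just one edge, and the learner has to try the
edges one at a time. We make each try expensive. Take a cycle with $s$ edges,
which we call \emph{slots}, and put a binary search over $M$ values in every
slot, using a constant number of coordinates per slot. One slot is
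\emph{active}, and only its search is encoded in the target direction. The
other searches are decoys.

The decoys must be answered truthfully although the direction contains no
information about them. We therefore give the items of a slot a default order,
and design the search so that all its answers agree with that order. In an
inactive slot the target follows the default order, so any answer is true. The
learner can tell a decoy from the real search only by completing it. This
forces $\Omega(s\log M)$ queries in dimension $O(s)$.

\paragraph{Reusing the coordinates.}
The direction just described vanishes on the coordinates of all inactive slots.
We can thus discard the active slot and play again on the others, adding a new
direction at a much smaller scale so that earlier answers stay true. Playing
$s/4$ such \emph{phases} forces $\Omega(s^2\log M)$ queries, still in dimension
$O(s)$.

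\paragraph{Reducing the number of items.}
The position of an item depends on whether the active slot comes before its own
slot. This is detected by a prefix sum over the surviving slots. As the items
are fixed in advance, they must cover all possible sets of survivors, which
multiplies their number by $2^s$. This is affordable only if $n$ is exponential
in $d$.

Computing the prefix sums through dyadic intervals removes the factor $2^s$,
at the price of $\log^2s$ extra coordinates per slot. The price is negligible
if each slot already holds a game of dimension at least $\log^2s$. We therefore
formulate the construction for an arbitrary inner game. We apply the
exponential version once, with a very small $s$, and then the dyadic version
three times. Each application loses only a constant factor.

\section{Related Work}\label{sec:related}

\paragraph{Rankings from counterexamples.}
The closest work is~\cite{AMM}. Besides the model and the matching upper bound,
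we take from it the Condorcet-cycle adversary, its analysis through a run that
does not depend on the target, the random-branch argument for binary search,
and the use of log-concave weights with a hinge loss. Earlier,
Emamjomeh-Zadeh and Kempe~\cite{EK} obtained a $\Theta(n\log n)$ bound for
feedback that transposes two adjacent items of the query.

\paragraph{Proper learning from equivalence queries.}
The model is an instance of Angluin's equivalence queries~\cite{Angluin}. In
general, the cost of restricting the queries is governed by a Helly-type
parameter. Balc\'azar et al.~\cite{BCGS} bound the number of queries by this
parameter times the logarithm of the size of the class. Hanneke, Livni and
Moran~\cite{HLM} replace the logarithm by the Littlestone dimension, up to a
logarithmic factor. They also note that some abstract classes require the
product of the two parameters, while for others the maximum suffices.
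Theorem~\ref{thm:geometric} shows that the product is required by geometric
rankings, even with polynomially many items. For halfspaces over the grid
$[M]^d$, Maass and Tur\'an~\cite{MT} give a lower bound of order $d^2\log M$.
In terms of the number $N=M^d$ of points, that bound is only $d\log N$.

\paragraph{Geometric rankings from comparisons.}
Jamieson and Nowak~\cite{JN} study low-dimensional rankings when the learner
chooses which pairs to compare. Bodini~\cite{Bodini} recently showed that the
average cost of their algorithm can have a coefficient of $\log n$ that is
superlinear in $d$. That result concerns one algorithm and a different kind of
query.

\paragraph{Standard tools.}
Adding vectors at rapidly decreasing scales is the usual way to write a
decision list as a threshold function. Computing prefix sums from dyadic
intervals is familiar from data structures~\cite{Fenwick}. Our handling of a
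decreasing learning rate is standard in online learning; see,
e.g.,~\cite{REGK}.

\section{Arbitrary Rankings}\label{sec:arbitrary}

\subsection{The Upper Bound}

We use two classical facts. By Pr\'ekopa's theorem~\cite{Prekopa}, if $X$ has a
log-concave density and $Z$ is a nonzero linear function of $X$, then $Z$ has a
log-concave density and $u\mapsto\Pr[Z\ge u]$ is log-concave. By the
log-concave form of Gr\"unbaum's inequality~\cite[Lemma~5.12]{LV}, such a
variable satisfies $\Pr[Z\ge\E Z]\ge1/e$.

\begin{lemma}\label{lem:progress}
There is a universal constant $C$ such that, if $Z$ has a log-concave density
on $\R$ and $\E Z\ge0$, then for all $\eta>0$,
\[
    \E\,e^{-\eta(1+Z)_+}\le e^{-\eta+C\eta^2}.
\]
\end{lemma}

\begin{proof}
Put $Y=(1+Z)_+$ and $G(u)=\Pr[Z\ge u]$. It suffices to bound $\E e^{-\eta Y}$
by $1-\eta+C\eta^2$. Recall that $e^{-u}\le1-u+u^2/2$ for $u\ge0$. If
$G(3)\ge1/4$, then
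\[
    \E e^{-\eta Y}\le\tfrac34+\tfrac14e^{-4\eta}\le1-\eta+2\eta^2.
\]
Suppose that $G(3)<1/4$. Since $G(0)\ge1/e$, log-concavity gives, for $u\ge3$,
\[
    \tfrac14>G(3)\ge G(0)^{1-3/u}G(u)^{3/u}\ge e^{-1}G(u)^{3/u}.
\]
Thus $G(u)\le(e/4)^{u/3}$, and $\E Y^2$ is at most a universal constant. As
$\E Y\ge1+\E Z\ge1$, we get $\E e^{-\eta Y}\le1-\eta+\eta^2\E Y^2/2$.
\end{proof}

\paragraph{The learner.}
Let $\mu$ be the uniform distribution on $[0,2n]^n$, and set
\[
    \eta_t:=\min\Bigl\{1,\sqrt{n\ln(3nt)/t}\Bigr\},\qquad t\ge1.
\]
This sequence is nonincreasing.

\begin{graybox}
Start with $L_0\equiv0$. In round $t$, let $p_t$ be the density on $[0,2n]^n$
proportional to $e^{-\eta_tL_{t-1}}$. Query the order that sorts the
coordinates of its barycenter increasingly, with ties broken by index. If the
oracle returns $\{a,b\}$, where the query put $b$ before $a$, set
\[
    \ell_t(x):=(1+x_a-x_b)_+,\qquad L_t:=L_{t-1}+\ell_t.
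\]
\end{graybox}

Suppose that $T\ge1$ counterexamples have been returned. Put $R:=n\ln(3nT)$,
and consider the potential
\[
    \Phi_t(\eta):=-\frac1\eta\ln\E_{X\sim\mu}\,e^{-\eta L_t(X)}.
\]

\paragraph{Growth of the potential.}
The function $L_{t-1}$ is convex, so $p_t$ is log-concave. For $X\sim p_t$, the
choice of the query gives $\E[X_a-X_b]\ge0$. By Lemma~\ref{lem:progress},
\[
    \Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)
    =-\frac1{\eta_t}\ln\E_{X\sim p_t}e^{-\eta_t\ell_t(X)}\ge1-C\eta_t.
\]
By the power mean inequality $\Phi_t(\eta)$ is nonincreasing in $\eta$, so
passing from $\eta_t$ to $\eta_{t+1}$ does not decrease it. Since
$\Phi_0\equiv0$ and $\eta_t\le\sqrt{R/t}$ for $t\le T$,
\begin{equation}\label{eq:growth}
    \Phi_T(\eta_T)\ge T-C\sum_{t=1}^T\eta_t\ge T-2C\sqrt{TR}.
\end{equation}

\paragraph{A box around the target.}
Let $r_i\in\{0,\ldots,n-1\}$ be the rank of item $i$ in $\pi^\star$, let
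$\delta=1/T$, and consider the box
\[
    (1+\delta)r_i\le x_i\le(1+\delta)r_i+\delta,\qquad i\in[n].
\]
Its coordinates lie in $[0,(1+\delta)n-1]$, so it is contained in the cube, and
its measure is $(2nT)^{-n}$. If $a$ precedes $b$ in $\pi^\star$, then
$x_b-x_a\ge1$ on the box. Hence, on the box, $\ell_t=0$ in a truthful round and
$\ell_t\le(1+\delta)n$ in any round. There are at most $\min\{k,T\}$ lies, so
$L_T\le nk+n$ on the box. Using $1/\eta_T\le1+\sqrt{T/R}$, we obtain
\begin{equation}\label{eq:box}
    \Phi_T(\eta_T)\le nk+n+\frac{n\ln(2nT)}{\eta_T}\le nk+2R+\sqrt{TR}.
\end{equation}

\paragraph{Completing the proof.}
By \eqref{eq:growth} and \eqref{eq:box},
\begin{equation}\label{eq:T}
    T\le nk+2R+(2C+1)\sqrt{TR}.
\end{equation}
The last term is at most $T/2+O(R)$, so $T/n\le2k+O(\ln(3n^2\cdot T/n))$. It
follows that $T=O(n(k+\log n))$, and then $R=O(n\log(n+k))$. Substituting these
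estimates in \eqref{eq:T} gives
\[
    T\le nk+O\Bigl(n\log(n+k)+n\sqrt{k\log(n+k)}\Bigr).
\]
Since $\log(n+k)=O(\log n+\sqrt k)$, and only the last query receives no
counterexample, the upper bound of Theorem~\ref{thm:arbitrary} follows.

\subsection{The Lower Bound}

Simulate a deterministic learner for $n(k+1)-1$ rounds, answering each query
with an edge of the cycle $1\to2\to\cdots\to n\to1$ that the query reverses.
Some edge is used at most $k$ times. Take as the target the order that agrees
with all the other edges. For this target the simulated answers contain at most
$k$ lies, so they are legal, and the learner makes at least $n(k+1)$ queries.
This completes the proof of Theorem~\ref{thm:arbitrary}.\qed

\section{Geometric Rankings}\label{sec:geometric}

We will twice use the following consequence of Chebyshev's inequality:
\begin{equation}\label{eq:binomial}
    \Pr\bigl[\mathrm{Bin}(q,1/2)<q/4\bigr]\le4/q\le1/4
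    \qquad\text{for }q\ge16.
\end{equation}

\subsection{Gadgets}

We first define the kind of game that can be placed on an edge of a cycle.

\begin{graybox}
A \textbf{gadget} of dimension $D$ with $m\ge2$ items consists of:
\begin{itemize}[itemsep=1pt,topsep=3pt]
\item linear forms $f_1,\ldots,f_m$ on $\R^D$, with $f_1=f_m=0$;
\item a random \emph{seed} $\omega$ taking finitely many values, and a
direction $w=w(\omega)\in\R^D$;
\item a \emph{responder}, which may have memory and is deterministic given
$\omega$.
\end{itemize}
A player, who does not see $\omega$, sends the responder \emph{admissible}
queries, meaning linear orders on $[m]$ that put $m$ before $1$. On each query
the responder either \emph{concedes}, which ends the game, or returns a pair
$(a,b)$ such that
\begin{equation}\label{eq:legal}
    a<b,\qquad f_a(w)<f_b(w),\qquad\text{and the query puts $b$ before $a$.}
\end{equation}
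\end{graybox}

A deterministic player is a map from all finite sequences of pairs to
admissible queries. A gadget is \emph{$T$-hard} if, against every deterministic
player, the probability that the responder concedes after returning fewer than
$T$ pairs is at most $1/4$. A \emph{$(D,m,T)$-gadget} is a $T$-hard gadget of
dimension at most $D$ with at most $m$ items.

The numbering of the items is the default order of
Section~\ref{sec:overview}. Gluing the first item to the last turns a gadget
into a ranking problem.

\begin{lemma}\label{lem:glue}
If a $(d,n,T)$-gadget exists, then there are $n$ distinct vectors in $\R^d$,
any $d+1$ of them affinely independent, such that every learner for the class
of all rankings they induce has cost at least $3T/4$, already for $k=0$.
\end{lemma}

\begin{proof}
Let the gadget have $m\le n$ items. View $f_1,\ldots,f_{m-1}$ as vectors in
$\R^d$, let item $1$ also stand for item $m$, and add $n-m+1$ dummy vectors.
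There are finitely many strict inequalities of the form
$f_a(w(\omega))<f_b(w(\omega))$, so small perturbations preserve all of them.
Perturb the $n$ vectors into general position, and then perturb each
$w(\omega)$ so that it induces a ranking $\pi_\omega$.

Draw $\omega$ and take $\pi_\omega$ as the target. Given a query, the oracle
deletes the dummies, inserts $m$ immediately before $1$, and passes this
admissible order to the responder. Suppose that $(a,b)$ is returned. This pair
is not $(1,m)$, because $f_1=f_m$. After $m$ is renamed $1$, it is therefore a
pair of distinct items, and by \eqref{eq:legal} it is a truthful
counterexample. The oracle returns it. Once the responder concedes, the oracle
continues in any truthful way.

For each fixing of the learner's randomness, at least $T$ queries are made with
probability at least $3/4$. By averaging, some fixed $\omega$ forces $3T/4$
queries in expectation.
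\end{proof}

Our starting point is a binary search.

\begin{lemma}\label{lem:base}
For every integer $q\ge16$ there is a $(2,\,2^q+1,\,q/4)$-gadget.
\end{lemma}

\begin{proof}
Let $m=2^q+1$, and let $f_a(x,y)=x-(a-\frac12)y$ for $1<a<m$. The seed $\omega$
is uniform in $[2^q]$, and $w=(\omega,1)$. Thus $f_a(w)$ is positive if
$\omega\ge a$ and negative otherwise. Binary search finds $\omega$ with exactly
$q$ tests of the form ``$\omega\ge a$?'', whose outcomes are independent fair
bits.

Say that an admissible query \emph{predicts} ``no'' for the test $a$ if it puts
$a$ before $1$. Otherwise it predicts ``yes'', and in that case it puts $m$
before $a$. On each query, the responder resumes the search and performs new
tests until an outcome contradicts the query's prediction. It then returns
$(1,a)$ if the outcome is ``yes'' and $(a,m)$ if it is ``no''. Either pair
satisfies \eqref{eq:legal}. If the tests run out first, it concedes.

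Each of the $q$ tests is performed once, and the prediction for it is
determined by the earlier outcomes. The number of returned pairs therefore has
distribution $\mathrm{Bin}(q,1/2)$, and \eqref{eq:binomial} applies.
\end{proof}

\subsection{Selectors}

Let $s\ge64$ be a power of two and let $K:=s/4$. We call $0,\ldots,s-1$
\emph{slots} and $1,\ldots,K$ \emph{phases}. We need linear forms that locate
the active slot of the current phase and ignore all earlier phases.

An \emph{$(s,E,B)$-selector} assigns to every phase $t$ and slot $j$ a vector
$y_{t,j}\in\R^E$ and a set $\mathcal G_{t,j}$ of at most $B$ linear forms on
$\R^E$, with the following property. For every phase $t$ and all slots
$J_1,\ldots,J_{t-1}$, there are a set $A$ of at least $s/2$ slots, containing
none of $J_1,\ldots,J_{t-1}$, and forms $g_j\in\mathcal G_{t,j}$ for $j\in A$,
such that
\begin{align}
    g_j(y_{t,i})&=\one[i<j] &&\text{for all }i,j\in A,\label{eq:prefix}\\
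    g_j(y_{r,J_r})&=0 &&\text{for all }j\in A\text{ and }r<t.\label{eq:fresh}
\end{align}

\begin{lemma}\label{lem:selectors}
For every power of two $s\ge64$ there exist
\emph{(i)} an $(s,s,2^s)$-selector, and
\emph{(ii)} an $(s,s\log^2s,1)$-selector.
\end{lemma}

\begin{proof}
(i) Index the coordinates by slots. Let $y_{t,j}$ be the $j$-th unit vector,
and let $\mathcal G_{t,j}$ consist of all sums of subsets of the coordinates.
Take $A$ to be the set of slots other than $J_1,\ldots,J_{t-1}$, and let $g_j$
be the sum of the coordinates $i\in A$ with $i<j$.

(ii) Let $h=\log s$. For $0\le\ell<h$, partition the slots into $s/2^\ell$
consecutive \emph{dyadic intervals} of length $2^\ell$. Give each dyadic
interval $I$ its own $h|I|$ coordinates, one for each residue modulo $h|I|$.
This makes $hs$ coordinates for each $\ell$, and $h^2s$ in total. Write $(I,t)$
for the coordinate of $I$ given by the residue of $t$.

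The binary expansion of a slot $j$ partitions $\{0,\ldots,j-1\}$ into a family
$\mathcal D_j$ of dyadic intervals. Namely, for each $\ell$ such that bit
$\ell$ of $j$ is $1$, we take the interval of length $2^\ell$ immediately
preceding the one that contains $j$. In particular, an interval $I$ belongs to
$\mathcal D_j$ for at most $|I|$ slots $j$.

Let $y_{t,i}$ be the indicator vector of the coordinates $(I,t)$ with $i\in I$.
Let the single form in $\mathcal G_{t,j}$ be the sum of the coordinates $(I,t)$
with $I\in\mathcal D_j$. Then \eqref{eq:prefix} holds for all slots $i,j$.

Equation \eqref{eq:fresh} can fail for $j$ and $r$ only if some
$I\in\mathcal D_j$ contains $J_r$ and $r\equiv t\pmod{h|I|}$. Fix the length
$|I|=2^\ell$. At most $K/(h2^\ell)$ phases $r<t$ satisfy the congruence. Each
of them determines $I$, and so excludes at most $2^\ell$ slots $j$. Summing
over $\ell$, at most $K$ slots are excluded. Removing these and
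$J_1,\ldots,J_{t-1}$ leaves a set $A$ of at least $s-2K=s/2$ slots.
\end{proof}

\subsection{Amplification}

The next lemma is the core of the proof. It multiplies the dimension by about
$s$ and the hardness by about $s^2$.

\begin{lemma}\label{lem:amplify}
If there are a $(D,m,T)$-gadget and an $(s,E,B)$-selector, then there is a
gadget with parameters
\[
    \bigl(s(D+2)+E,\;\; s^2Bm,\;\; s^2T/128\bigr).
\]
\end{lemma}

\begin{proof}
We may assume that the given gadget has dimension exactly $D$ and exactly $m$
items. By rescaling its finitely many directions, we may also assume that
\begin{equation}\label{eq:gap}
    f_a(w)<f_b(w)\quad\Longrightarrow\quad f_b(w)-f_a(w)\ge1.
\end{equation}
For every sequence $J_1,\ldots,J_{t-1}$, fix one choice of the set $A$ and the
forms $g_j$ provided by the selector.

\medskip\noindent\textbf{The items.}
The new space has a block $x_j\in\R^D$ and a coordinate $u_j$ for each slot
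$j$, a coordinate $z_t$ for each phase $t$, and one block $y\in\R^E$. Its
dimension is $s(D+1)+K+E\le s(D+2)+E$.

The first item is called $\bot$ and the last $\top$, and both have the zero
form. Between them we list, in lexicographic order, all tuples $(t,j,g,a)$ with
$t$ a phase, $j$ a slot, $g\in\mathcal G_{t,j}$ and $a\in[m]$. (Each
$\mathcal G_{t,j}$ is ordered arbitrarily.) There are at most
$KsBm+2\le s^2Bm$ items. The form of $(t,j,g,a)$ is
\[
    F_{(t,j,g,a)}:=\lambda_{j,a}\,z_t-g(y)+f_a(x_j)-\one[a=m]\,u_j,
    \qquad\text{where }\lambda_{j,a}:=\frac{jm+a}{sm+1}.
\]
The numbers $\lambda_{j,a}$ lie in $(0,1)$ and increase strictly with $(j,a)$
in lexicographic order.

\medskip\noindent\textbf{The seed and the direction.}
For $t=1,\ldots,K$, let $A_t$ be the set that the selector provides for
$J_1,\ldots,J_{t-1}$, and draw the \emph{active slot} $J_t$ uniformly from
$A_t$. Independently, draw independent seeds $\omega_{t,j}$ of the given gadget
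for all $t$ and $j$. The new seed consists of all these choices.

Let $W_t$ be the vector with
\[
    z_t=1,\qquad y=y_{t,J_t},\qquad u_{J_t}=1,\qquad
    x_{J_t}=w(\omega_{t,J_t}),
\]
and all other coordinates zero. The new direction is
$W:=\sum_{t=1}^K\delta^tW_t$, for a small $\delta>0$ chosen below.

\medskip\noindent\textbf{The allowed pairs.}
Fix a seed and a phase $t$. Write $A_t=\{j_1<\cdots<j_p\}$ and
$w=w(\omega_{t,J_t})$. For $j\in A_t$, let $[j,a]$ denote the item
$(t,j,g_j,a)$, where $g_j$ is the form provided by the selector. The following
pairs are \emph{allowed} in phase $t$:
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=3pt]
\item the \emph{links} $(\bot,[j_1,1])$ and $([j_p,m],\top)$, and
$([j_i,m],[j_{i+1},1])$ for $1\le i<p$;
\item all pairs $([j,a],[j,b])$ with $j\in A_t\setminus\{J_t\}$ and $a<b$;
\item the pairs $([J_t,a],[J_t,b])$ with $a<b$ and $f_a(w)<f_b(w)$.
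\end{enumerate}
In each allowed pair $(\alpha,\beta)$, the item $\alpha$ is listed before
$\beta$. We claim that also $F_\alpha(W)<F_\beta(W)$.

First evaluate the forms at $W_t$. By \eqref{eq:prefix}, for $j\in A_t$,
\[
    F_{[j,a]}(W_t)=\lambda_{j,a}-\one[J_t<j]
    +\one[J_t=j]\bigl(f_a(w)-\one[a=m]\bigr).
\]
For a pair of type (b), the difference $F_\beta(W_t)-F_\alpha(W_t)$ equals
$\lambda_{j,b}-\lambda_{j,a}>0$. For type (c), it is at least
$\lambda_{J_t,b}-\lambda_{J_t,a}>0$ by \eqref{eq:gap}. For the links, use
$f_1=f_m=0$ to get
\[
    F_{[j,1]}(W_t)=\lambda_{j,1}-\one[J_t<j],\qquad
    F_{[j,m]}(W_t)=\lambda_{j,m}-\one[J_t\le j].
\]
Since $j_1\le J_t\le j_p$, we have $F_{[j_1,1]}(W_t)>0>F_{[j_p,m]}(W_t)$. Since
$J_t\in A_t$, we have $\one[J_t\le j_i]=\one[J_t<j_{i+1}]$, so the difference
along each remaining link is $\lambda_{j_{i+1},1}-\lambda_{j_i,m}>0$.

Next, let $r<t$. Every form $F_{[j,a]}$ of phase $t$ vanishes at $W_r$. Indeed,
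$W_r$ has $z_t=0$, it has $x_j=0$ and $u_j=0$ because $j\ne J_r$, and
$g_j(y_{r,J_r})=0$ by \eqref{eq:fresh}. Consequently,
\[
    F_\beta(W)-F_\alpha(W)
    =\delta^t\bigl(F_\beta(W_t)-F_\alpha(W_t)\bigr)+O(\delta^{t+1})
    \qquad\text{as }\delta\to0.
\]
There are finitely many seeds and pairs, so one sufficiently small $\delta$
makes all these differences positive. This proves the claim.

\medskip\noindent\textbf{The responder.}
The responder starts in phase $1$. In phase $t$ it runs, for each $j\in A_t$, a
fresh copy $\mathcal R_j$ of the given responder with seed $\omega_{t,j}$. An
admissible query puts $\top$ before $\bot$, and so it reverses two consecutive
terms of the sequence
\[
    \bot,\ [j_1,1],\ [j_1,m],\ [j_2,1],\ [j_2,m],\ \ldots,\
    [j_p,1],\ [j_p,m],\ \top.
\]
The responder finds the first such pair and acts as follows.
\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item If the pair is a link, return it.
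\item Otherwise the pair is $([j,1],[j,m])$ for some $j$, and the restriction
of the query to $[j,1],\ldots,[j,m]$ is admissible for $\mathcal R_j$. Unless
$\mathcal R_j$ has already conceded, pass it this restriction. If it returns
$(a,b)$, return $([j,a],[j,b])$.
\item If $\mathcal R_j$ concedes or has already conceded, and $j\ne J_t$,
return $([j,1],[j,m])$.
\item If $\mathcal R_j$ concedes and $j=J_t$, end the phase. If $t<K$, process
the same query in phase $t+1$. If $t=K$, concede.
\end{enumerate}
Every returned pair is reversed by the query. It is also allowed: for $j=J_t$
this uses the first two conditions of \eqref{eq:legal} for $\mathcal R_j$, and
for $j\ne J_t$ it uses only the first. Hence the new responder satisfies
\eqref{eq:legal}.

\medskip\noindent\textbf{The length of one phase.}
Fix a deterministic player and put $T':=sT/8$. Call a phase \emph{short} if it
is reached and ends with fewer than $T'$ pairs returned during it. Condition on
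$J_r$ and $\omega_{r,j}$ for all $r<t$ and all $j$. This determines $A_t$ and
the whole interaction in the earlier phases, including whether phase $t$ is
reached. We show that phase $t$ is short with conditional probability at most
$1/2$. We may assume that it is reached.

Consider the \emph{reference run} of phase $t$, in which rule 3 is applied to
every slot and rule 4 is never used. It depends on the seeds $\omega_{t,j}$ but
not on $J_t$, and the real run coincides with it until $\mathcal R_{J_t}$
concedes. Let $\mathcal S$ be the set of $j\in A_t$ such that, in the reference
run, $\mathcal R_j$ concedes while fewer than $T'$ pairs have been returned in
the phase. The phase is short exactly when $J_t\in\mathcal S$.

At most $T'/T=s/8\le|A_t|/4$ of the copies indexed by $\mathcal S$ return $T$
or more pairs. To count the others, fix $j$ and the seeds of all copies except
$\mathcal R_j$. Each query passed to $\mathcal R_j$ is then determined by its
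earlier replies. So $\mathcal R_j$ faces a deterministic player, which we
extend arbitrarily wherever it stops querying. By $T$-hardness, $\mathcal R_j$
concedes after fewer than $T$ pairs with probability at most $1/4$. Thus
$\E|\mathcal S|\le|A_t|/4+|A_t|/4$. As $J_t$ is uniform in $A_t$ and
independent of $\mathcal S$,
\[
    \Pr[J_t\in\mathcal S]=\frac{\E|\mathcal S|}{|A_t|}\le\frac12.
\]

\medskip\noindent\textbf{Adding up the phases.}
Since this bound holds conditionally on the earlier phases, the number of
phases that are not short stochastically dominates $\mathrm{Bin}(K,1/2)$. If
the responder concedes after fewer than $KT'/4=s^2T/128$ pairs, then this
number is less than $K/4$. As $K\ge16$, inequality \eqref{eq:binomial} bounds
the probability of this event by $1/4$.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:geometric}]
We begin with the noiseless term, assuming that $d$ is at least a sufficiently
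large universal constant $d_0$. Let $S$ be the largest power of two with
$S\le d/11$. Let $\nu(x)$ be the least power of two that is at least
$\max\{64,\log^2x\}$, and put
\[
    s_3:=\nu(S),\qquad s_2:=\nu(s_3),\qquad s_1:=\nu(s_2),\qquad
    s_4:=\frac{S}{s_1s_2s_3}.
\]
Then $s_1s_2s_3$ is polylogarithmic in $d$, and
$s_1=O((\log\log\log d)^2)=o(\log\log d)$. Hence, for $d\ge d_0$, all four
numbers are powers of two that are at least $64$, and
\begin{equation}\label{eq:parameters}
    2^{s_1}\le\sqrt{\log d},\qquad\log^2s_i\le s_{i-1}\quad(i=2,3,4).
\end{equation}
Let $\rho:=n/d^2\ge\log d$ and $q:=\lfloor\frac12\log\rho\rfloor$. For
$d\ge d_0$ we have $q\ge16$.

Start with the gadget of Lemma~\ref{lem:base} and apply Lemma~\ref{lem:amplify}
four times. Use selector (i) of Lemma~\ref{lem:selectors} with $s=s_1$, and
then selector (ii) with $s=s_2,s_3,s_4$. Let $D_i$ be the dimension after step
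$i$. Then $D_1\le5s_1$, and by \eqref{eq:parameters},
\[
    D_i\le s_i\bigl(D_{i-1}+2+\log^2s_i\bigr)\le s_i\bigl(D_{i-1}+2s_{i-1}\bigr)
    \qquad(i=2,3,4).
\]
By induction $D_i\le(2i+3)s_1\cdots s_i$, so $D_4\le11S\le d$. The number of
items is at most
\[
    S^2\,2^{s_1}(2^q+1)\le\frac{d^2}{121}\cdot\sqrt\rho\cdot2\sqrt\rho\le n.
\]
Since $S>d/22$, the hardness is
\[
    \frac{S^2}{128^4}\cdot\frac q4=\Omega\Bigl(d^2\log\frac n{d^2}\Bigr).
\]
Lemma~\ref{lem:glue} now gives $n$ vectors whose class satisfies the noiseless
bound. A truthful oracle is legal for every $k$, so the bound holds for all
$k$.

If $2\le d<d_0$, a bound of $\Omega(\log n)$ suffices. For $n>2^{16}$ it
follows from Lemmas~\ref{lem:glue} and~\ref{lem:base} with
$q=\lfloor\log(n-1)\rfloor$. For smaller $n$ it holds for any vectors in
general position, because at least one query is needed.

For the term $dk$ we use~\cite[Theorem~4.5]{AMM}, by which every randomized
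learner for arbitrary rankings of $N\ge3$ items has cost $\Omega(Nk)$. Choose
$d+1$ of our vectors. They are affinely independent, so every order on them is
the restriction of a ranking in our class. An oracle for these $d+1$ items can
be run on the restrictions of the learner's queries until it accepts, and
continued truthfully from then on. Thus the same class has cost $\Omega(dk)$.
The larger of the two bounds is at least half their sum.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The upper bounds $O(n\log n+nk)$ and $O(d^2\log n+dk)$ are Theorems~1.1
and~1.2 of~\cite{AMM}.

(i) If $n\ge d^{2+\varepsilon}$, then
$\log(n/d^2)\ge\frac{\varepsilon}{2+\varepsilon}\log n$. The hypothesis
$n\ge d^2\log d$ of Theorem~\ref{thm:geometric} fails for only finitely many
such pairs $(n,d)$, depending on $\varepsilon$. For these it suffices to have
the bound $\Omega(1+dk)$, whose proof above needs only $n\ge d+1$.

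(ii) For $n\ge d^3$ use (i). Otherwise $\log n=\Theta(\log d)$, and we may
assume that $d$ is large. If $n\ge d^2\log d$, Theorem~\ref{thm:geometric}
gives $\Omega(d^2)$. If not, apply the theorem in dimension
$d'=\lfloor\sqrt{n/\log n}\rfloor\le d$ to obtain $\Omega(n/\log n)$. In both
cases the upper bound $O(\min\{n,d^2\}\log n)$ exceeds the lower bound by a
factor $O(\log^2d)$.
\end{proof}

\section{Open Questions and Future Directions}\label{sec:open}

\paragraph{Few items.}
For $d\le n\le d^{2+o(1)}$ we determine the noiseless complexity only up to
logarithmic factors. What is the order of $Q(d^2,d,0)$? We also do not know
whether the better terms of the two upper bounds can be combined into
$Q(n,d,k)=O(n\log n+dk)$.

\paragraph{Specific geometric classes.}
Our hard class is designed for the lower bound. Do the polynomial rankings
considered in~\cite{AMM} also require a number of queries that is quadratic in
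the dimension?

\paragraph{Constants for arbitrary rankings.}
Can the square-root term in Theorem~\ref{thm:arbitrary} be removed, giving
$nk+O(n\log n)$? For randomized learners, the constant in front of $nk$ is at
least $1/2$ by the proof in~\cite{AMM} and at most $1$ by
Theorem~\ref{thm:arbitrary}. Its value remains open, as does the constant in
front of $n\log n$.

\subsection*{AI disclosure}
This paper, including its proofs, was produced by an AI system. It has not been
independently refereed.

\end{document}
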